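# A sharp inhibitory timescale for the equivalence of rate and voltage models of excitatory–inhibitory threshold-linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field equations of a Hawkes network describe voltages, but they are often analyzed through a firing-rate model with the same weights. The classical equivalence of these models assumes a single time constant. We determine how far it extends for threshold-linear networks that obey Dale's law, have time constants $\tau_E$ and $\tau_I$, and receive constant inputs that are nonnegative on the inhibitory populations. If no inhibitory population inhibits another, the two models have conjugate attractors whenever $\tau_I\le\tau_E$. This threshold is sharp. For every $\tau_I>\tau_E$, there are such networks in which either one of the models is globally asymptotically stable, while the other approximates a slowed copy of any prescribed inward-pointing flow on a ball. One synapse between two inhibitory populations permits the same separation for every $\tau_I<\tau_E$. The threshold is already sharp for the clustered networks of Lienkaemper and Ocker. At their standard parameters, for every undirected cluster graph and every $\tau_I>\tau_E$, some admissible weights make the rate model burst forever from rest while the Hawkes mean field always settles to fixed points.

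## I. Introduction

Population models of neural circuits come in two forms. In the voltage form, a population filters its input and then rectifies it. In the rate form, it rectifies first [1]. When all populations share a time constant, an affine substitution relates the two [2, 3], and results are routinely passed from one to the other.

Lienkaemper and Ocker [4] use this substitution to study clustered, inhibition-stabilized Hawkes networks. Their mean-field equations have the voltage form. They replace them with a rate model, the EI-TLN, which reduces to the combinatorial threshold-linear network (CTLN) [5] as $\tau_I/\tau_E\to0$. They then vary $\tau_I/\tau_E$ in the EI-TLN to learn what slower inhibition does to the network. However, the substitution requires the time constants to commute with the weights, which fails for a coupled network with $\tau_I\ne\tau_E$. For which inhibitory timescales is the EI-TLN actually a mean-field theory?

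Earlier work offers partial information. Proposition 1 of [4] gives an invariant region in which the inhibitory population stays above threshold, provided $\tau_I$ is below an unspecified, network-dependent value. For arbitrary time constants, Lyapunov diagonal stability implies global stability of the voltage form [6]. Retnaraj, Betteti, Bullo and Cortés recently proved the same for the rate form [7], by a separate argument because the substitution is unavailable. That criterion requires self-excitation weaker than the leak, so it excludes the networks of [4].

Here we classify the timescales at which equivalence holds, according to the type of connectivity among the inhibitory populations. A different substitution establishes equivalence for the networks of [4] throughout the range $\tau_I\le\tau_E$, for all weights and graphs. This range cannot be enlarged. Outside the cases of equivalence, global stability of one model is compatible with essentially arbitrary dynamics in the other.

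## II. Results

### A. The two models have the same fixed points and eigenvalues

Measure time in units of $\tau_E$, and write $\tau=\tau_I/\tau_E$ and $[h]_+=\max(h,0)$. The voltage model is

$$
\dot v=-v+J[v]_+-A[u]_++b_E,\qquad \tau\dot u=-u+C[v]_+-D[u]_++b_I. \tag{V}
$$

The rate model is

$$
\dot x=-x+[Jx-Ay+b_E]_+,\qquad \tau\dot y=-y+[Cx-Dy+b_I]_+. \tag{R}
$$

The vectors $v,x$ describe excitatory populations and $u,y$ inhibitory ones. Throughout, $J,A,C,D$ have nonnegative entries, the inputs are constant, and $b_I\ge0$. In [4], (V) is the Hawkes mean field and (R) is the EI-TLN.

Fixed points correspond through $(x,y)=([v]_+,[u]_+)$. Away from thresholds, the two Jacobians are block triangular with the same diagonal blocks, so they have the same eigenvalues. Linear stability analysis therefore cannot distinguish the models.

### B. Connectivity among inhibitory populations determines when the models are equivalent

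Let $g=Cx-Dy+b_I$ be the inhibitory input in (R), and define

$$
\Phi(x,y)=\Big(Jx-Ay+b_E,\ \ y+\frac{g-y}{\tau}\Big). \tag{1}
$$

At $\tau=1$ this is the classical substitution. We call the models *equivalent* if $\Phi$ puts their compact invariant sets in bijection, conjugates the flows on them, and preserves asymptotic stability in both directions.

**Theorem.** *Fix $\tau>0$ and one of the following classes of networks.*

| Class | Range of equivalence |
|---|---|
| $D=0$ | all $\tau>0$ |
| $D$ diagonal | $\tau\le1$ |
| $D$ arbitrary | $\tau=1$ |

*If $\tau$ is in the stated range, (R) and (V) are equivalent for every network in the class. Otherwise, for either choice of model, the class contains a network for which that model has a globally asymptotically stable fixed point, while the other has a nonempty open set of bounded, nonconvergent trajectories.*

The two halves are Propositions 1 and 5 in the Methods. Networks with one inhibitory population, including those of [4], belong to the second row.

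The threshold has a simple origin. If $(v,u)=\Phi(x,y)$, then

$$
g=\tau u+(1-\tau)y. \tag{2}
$$

For diagonal $D$, a nonnegative inhibitory voltage stays nonnegative. When $\tau\le1$, Eq. (2) is a convex combination, so $g\ge0$ and inhibition is linear in both models. When $\tau>1$, the input $g$ can become negative. Inhibition in (R) is then rectified and decays more slowly than in (V).

### C. With slower inhibition, the rate model of a clustered network can have spurious bursts

Let $G$ be a directed graph on $n$ clusters. Its CTLN matrix $W$ has zero diagonal, with $W_{ij}=-1+\epsilon$ if $j\to i$ and $W_{ij}=-1-\delta$ otherwise. Here $0<\epsilon<1$ and $\delta>0$. The clustered networks of [4] have one inhibitory population and

$$
J=W+s\mathbf1\mathbf1^{\top},\quad A=a\mathbf1,\quad C=c\mathbf1^{\top},\quad D=d,\qquad ac=s(1+d),\quad s\ge1+\delta. \tag{3}
$$

We take $b_E=b\mathbf1$ with $b>0$, and $b_I=0$. Put $\eta=\tau/(1+d)$.

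Proposition 2 gives two properties of the mean field (V). On every trajectory, the time-averaged total excitatory rate is at least $b/(1+\delta)$. If $G$ is undirected and

$$
\eta\,(\lambda_{\max}(J)-1)<1, \tag{4}
$$

then every trajectory approaches the set of fixed points.

The rate model can violate both statements at any $\tau>1$ (Proposition 3). Suppose $1+\delta\le2(1-\epsilon)$, which includes the standard values $\epsilon=1/4$, $\delta=1/2$. For **every** graph, there are weights of the form (3) for which (R), started from rest, bursts forever with arbitrarily small average activity. For undirected graphs these weights also satisfy (4). Slow shared inhibition is a familiar source of oscillations [8], but these bursts have no counterpart in the mean field.

The distinction also matters at moderate weights. Figure 5 of [4] uses $n=1$, $s=1.5$ and $d=1$, and finds numerically that a limit cycle coexists with the stable fixed point for $3.8\le\tau<4$. For these weights, (4) reads $\tau<4$. With inputs as above, the Hawkes mean field therefore has no such bistable window.

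### D. The rate model can miss runaway excitation

The error can also go in the opposite direction. For every $\tau>1$, there is a network with two excitatory populations and one inhibitory population in which all nonnegative trajectories of (R) decay to zero, while (V) has an open set of unbounded trajectories (Proposition 4).

In this network, one excitatory population stores a trace of each burst, which decays at a rate between $1/\tau$ and $1$. In (R), inhibition outlasts the trace. In (V), the trace outlasts inhibition and triggers a larger burst.

### E. One model can be globally stable while the other follows an arbitrary flow

Outside the ranges in the Theorem, a single nonzero entry of $D$ allows much more. Given a Lipschitz vector field pointing into a ball, we construct a network in which one model is globally asymptotically stable. The other, from open sets of initial states, solves a slowed version of the prescribed equation with an arbitrarily small error in the vector field, for all time (Proposition 5). Either model can play either role. Placing two such networks side by side gives one weight matrix whose two models approximate two independently chosen flows.

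Approximation of flows by recurrent networks is classical [9, 10]. The new ingredient is a circuit that detects which of the two equations governs it. An inhibitory time constant can be cancelled by a filter placed before the population in (V), and by a filter placed after it in (R). This yields two test signals, each vanishing in just one model. We use one of them to keep the network running.

## III. Discussion

The EI-TLN describes the attractors of the clustered Hawkes mean field for all admissible weights exactly when $\tau_I\le\tau_E$. This covers the fast-inhibition limit of [4] and the ratio $\tau=1/2$ used in its spiking simulations. The linear stability thresholds of [4] hold at every timescale. For $\tau>1$, a periodic orbit of the EI-TLN still transfers if $g\ge0$ along it, but other orbits must be checked in (V).

Our results concern the deterministic equations with threshold-linear responses. The counterexamples use large or tuned weights, and the construction in Section II E uses many inhibitory relays. We do not know whether one inhibitory population suffices for that construction. It also remains open whether a network of the form (3) can converge globally in (R) while oscillating in (V).

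## Appendix A: Methods

Both vector fields are globally Lipschitz, so solutions exist and are unique for all real times. We use the commuting filters

$$
K_\tau f(t)=\frac1\tau\int_{-\infty}^t e^{-(t-t')/\tau}f(t')\,dt',\qquad K=K_1.
$$

### 1. Equivalence of the two models

**Proposition 1.** *Suppose that $D=0$, or that $D$ is diagonal and $\tau\le1$, or that $\tau=1$. Then $\Phi$ is a bijection between the solutions of (R) and of (V) that are bounded on $(-\infty,0]$. Its inverse is*

$$
x=K[v]_+,\qquad y=K[u]_+. \tag{A1}
$$

*Moreover, the models are equivalent.*

*Proof.* We use the following observation. If $f$ is bounded on $(-\infty,0]$, $\gamma>0$, and $\dot f\ge-\gamma f$ wherever $f<0$, then $f\ge0$. Indeed, a negative value would grow exponentially in backward time.

Take a solution of (V) bounded on $(-\infty,0]$, and define $x,y$ by (A1). Applying $K$ to (V) gives

$$
v=Jx-Ay+b_E,\qquad g=\tau u+(1-\tau)Ku.
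$$

The first identity gives the excitatory equation of (R). If $\tau=1$, the second gives $g=u$, and hence the inhibitory equation.

If $D$ is diagonal, then $\tau\dot u_k\ge-u_k$ wherever $u_k<0$, so $u\ge0$. Thus

$$
g=\tau u+(1-\tau)y=\tau\dot y+y.
$$

This is nonnegative when $\tau\le1$. It is also nonnegative when $D=0$, because then $g=Cx+b_I$. In all cases $(x,y)$ solves (R), and $\Phi(x,y)=(v,u)$.

Conversely, take a solution of (R) bounded on $(-\infty,0]$, and put $(v,u)=\Phi(x,y)$. Then $x,y\ge0$, and

$$
\dot v+v=J[v]_+-A(y+\dot y)+b_E,\qquad \dot g+g=C[v]_+-D(y+\dot y)+b_I. \tag{A2}
$$

If $\tau=1$, then $u=g$ and $y+\dot y=[u]_+$, so (A2) is (V). In the other cases, wherever $g_k<0$ we have

$$
\dot g_k+g_k\ge D_{kk}(1/\tau-1)y_k\ge0.
$$

Hence $g\ge0$. It follows that $u=y+\dot y$ and $\tau\dot u+u=\dot g+g$. The second equation of (A2) now gives $u\ge0$, so again $(v,u)$ solves (V). In each case (A1) holds.

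By dominated convergence, (A1) is continuous on each compact invariant set of (V). This gives the bijection of compact invariant sets and the conjugacy.

For stability, we use a standard criterion [11]: a compact invariant set $X$ of a flow on Euclidean space is asymptotically stable if and only if every backward orbit contained in some fixed neighborhood of $X$ lies in $X$. This property passes from $\Phi(X)$ to $X$, since $\Phi$ is continuous and is injective on bounded backward orbits.

For the converse, consider backward orbits of (V) that stay within $1/j$ of $\Phi(X)$, with $j\to\infty$. Their preimages stay within $o(1)$ of $X$. Otherwise, time shifts and dominated convergence would produce a backward orbit in $\Phi(X)$ whose preimage is not in $X$. If $X$ is asymptotically stable, these preimages therefore lie in $X$ for large $j$. ∎

### 2. The mean field of a clustered network

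Consider the networks (3). By scaling we may take $b=1$. Multiply both inhibitory variables by $(1+d)/c$, call the results $z$ and $u$, and put $S=\sum_i x_i$ and $r=[v]_+$. Then (R) becomes

$$
\dot x=-x+[\mathbf1+Wx+s(S-z)\mathbf1]_+,\qquad \dot z=\max\{-z/\tau,\ (S-z)/\eta\}. \tag{A3}
$$

In (V), the region $u\ge0$ is forward invariant. It is reached in finite time, since otherwise $\dot v\ge-v+\mathbf1$ forever, which would drive $u$ above zero. In this region,

$$
\dot v=-v+Jr-su\mathbf1+\mathbf1,\qquad \eta\dot u=|r|_1-u. \tag{A4}
$$

**Proposition 2.** *For every graph and every $\tau>0$, each trajectory of (V) satisfies*

$$
\liminf_{T\to\infty}\frac1T\int_0^T|r|_1\,dt\ge\frac1{1+\delta}.
$$

*If $G$ is undirected and (4) holds, each trajectory is bounded and all its limit points are fixed points.*

*Proof.* Shift time so that $u(0)\ge0$. The variable $f_i=v_i-s\eta u$ obeys $\dot f_i=1-v_i+(Wr)_i$, so

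$$
1-(1+\delta)|r|_1\le\dot f_i\le1-f_i.
$$

The right inequality bounds $f_i$ above. Averaging the left one proves the first claim.

For the second, we adapt the Lyapunov function of Seung et al. [12] to a linear inhibitory population. Define auxiliary variables by $\dot x=-x+r$ and $\dot z=-z+u$, with $x(0)\ge0$ and $S(0)=z(0)=u(0)$.

The quantity $\eta\dot z+z-S$ starts at zero and decays at rate one, so $\eta\dot z=S-z$. Also $\theta=v-Jx+sz\mathbf1$ solves $\dot\theta=\mathbf1-\theta$, so $\dot\theta=O(e^{-t})$. Put

$$
Q=\sum_i x_i[-v_i]_+\ge0,\qquad H=\tfrac12|r|^2-x^{\top}v+\tfrac12|x|^2=\tfrac12|\dot x|^2+Q,
$$

$$
E=\tfrac12x^{\top}(I-W)x-\theta^{\top}x.
$$

Using $\dot x^{\top}(x-v)=-|\dot x|^2-Q$ and the symmetry of $W$, we obtain

$$
\dot H=\dot x^{\top}J\dot x-s\dot z\dot S-|\dot x|^2-Q+\dot\theta^{\top}\dot x,
\qquad
\dot E=s\eta\dot z\dot S-|\dot x|^2-Q-\dot\theta^{\top}x.
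$$

Therefore $\mathcal L=\eta H+E$ satisfies

$$
\dot{\mathcal L}\le-\big(1+\eta-\eta\lambda_{\max}(J)\big)|\dot x|^2+O(e^{-t})(|x|+|\dot x|).
$$

Since $x\ge0$ and $W\le0$ entrywise, $\mathcal L\ge\frac\eta2|\dot x|^2+\frac12|x|^2-O(|x|)$. By (4) and Grönwall's inequality, $\mathcal L$ is bounded and $\int_0^\infty|\dot x|^2dt<\infty$.

Thus $x,z,v,u$ are bounded, $\dot x$ is uniformly continuous, and $\dot x\to0$. The equation $\eta\ddot z+\dot z=\dot S$ gives $\dot z,\ddot z\to0$. Hence $\dot v,\dot u\to0$. ∎

### 3. Bursting in the rate model of a clustered network

**Proposition 3.** *Fix $\tau>1$, a directed graph $G$, and parameters with $1+\delta\le2(1-\epsilon)$. Set $1+d=\tau ns$. For all sufficiently large $s$, (A3) has an open forward-invariant set containing the origin and a periodic orbit. Every trajectory in this set satisfies*

$$
\limsup_{t\to\infty}S>\frac1{1+\delta},\qquad \limsup_{T\to\infty}\frac1T\int_0^TS\,dt=O\Big(\frac1{\log s}\Big).
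$$

*If $G$ is undirected, these weights satisfy (4).*

*Proof.* The last claim holds because $\eta=1/(ns)$ and $\lambda_{\max}(J)\le ns$.

Let $\rho=(I-W)\mathbf1$, and let $\bar\rho\in[1,n(1+\delta)]$ be the mean of its entries. The hypothesis on $\epsilon,\delta$ gives

$$
2\rho_i\ge2+(n-1)(1+\delta)>\bar\rho. \tag{A5}
$$

With $w=s(S-z)$, the equations read

$$
\dot x=-x+[\mathbf1+Wx+w\mathbf1]_+,\qquad \dot z=\max\{-z/\tau,nw\}.
$$

We follow a trajectory from the simplex $\Sigma=\{w=0,\ x\ge0,\ S\le s^{-1/2}\}$. All estimates are uniform on $\Sigma$ as $s\to\infty$.

*The burst.* While $w\ge0$ and all clusters are above threshold, the system is affine. In the variables $T=\sqrt s\,t$ and $\tilde w=w/\sqrt s$, it is

$$
\frac{dx}{dT}=\tilde w\mathbf1+s^{-1/2}\big(\mathbf1-(I-W)x\big),\qquad \frac{d\tilde w}{dT}=n-\mathbf1^{\top}(I-W)x.
$$

Its solutions converge in $C^1$ on compact intervals to

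$$
x=\frac{1-\cos\omega T}{\bar\rho}\mathbf1,\qquad \tilde w=\frac\omega{\bar\rho}\sin\omega T,\qquad \omega=\sqrt{n\bar\rho}.
$$

Fix $L>2+\max|Wx|_\infty$, with the maximum taken over this limiting orbit. On a short initial $T$-interval, $w$ increases and $\mathbf1+Wx>0$. After that, $w>L$ until a time $T=\pi/\omega+o(1)$. The affine equations are therefore valid up to that time, at which $w=L$ and $x=x_*\mathbf1+o(1)$, where $x_*=2/\bar\rho$.

*The shutdown.* At $x=x_*\mathbf1$, Eq. (A5) and $\tau>1$ give, for every $w$,

$$
\dot S=\sum_i\max\{-x_*,\ w+1-x_*\rho_i\}<\max\{-S/\tau,\ nw\}.
$$

The gap is uniform for $|w|\le L$ and persists for nearby $x$. Since $z=S-w/s$, we have $\dot w\le-\gamma s$ there, for some fixed $\gamma>0$. So $w$ reaches $-L$ in time $O(1/s)$. At that moment $S=S_0=nx_*+o(1)$ and $z=z_0=S_0+L/s$.

*The silence.* While $w\le-L$, every population is below threshold. Restarting the clock, we have $S=S_0e^{-t}$ and $z=z_0e^{-t/\tau}$. Because $\tau>1$, the difference $z-S$ first rises to a height bounded away from zero and then decreases to zero. Thus $w$ returns to $-L$ at time $\tau\log s+O(1)$, with $z\sim L/s$.

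*The return.* From then on, as long as $w<0$, the variable $z$ decreases and $S<z<2L/s$. Suppose this lasted forever. Then $\dot z\to0$ by uniform continuity. Since $|w|\le sz$, the equation for $\dot z$ would force $w\to0$. Eventually $\dot x_i>1/2$, a contradiction.

The trajectory therefore returns to the relative interior of $\Sigma$. On $\Sigma$ we have $\dot w>0$, so the return map is continuous, and Brouwer's theorem gives a periodic orbit. The states whose forward trajectories meet $\Sigma$ form the required open set.

Each cycle reaches $S=nx_*+o(1)>1/(1+\delta)$ and lasts at least $\tau\log s-O(1)$. The first three stages contribute $O(1)$ to $\int S\,dt$, and $S=O(1/s)$ during the fourth. ∎

### 4. Runaway excitation in the voltage model

**Proposition 4.** *For every $\tau>1$, there is a network with two excitatory populations, one inhibitory population and $b_I=0$ with the following properties. The origin is globally asymptotically stable for (R) on the nonnegative orthant, and (V) has a nonempty open set of unbounded trajectories.*

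*Proof.* Choose $\mu\in(1/\tau,1)$, and put $B=\mu/(\mu-1/\tau)$ and $\kappa=\min\{1-\mu,\ 1/(B+1)\}$. Take

$$
J=\begin{pmatrix}8&\kappa\\ \mu&1-\mu\end{pmatrix},\quad A=\begin{pmatrix}9\\0\end{pmatrix},\quad C=(1+d,\ 0),\quad D=d,\quad b_E=\begin{pmatrix}-1\\0\end{pmatrix},
$$

where $d=\tau/\eta-1$ and $\eta$ is chosen below. When all populations are above threshold, both models have characteristic polynomial $P(\lambda)=(\lambda+\mu)(\lambda+1/\eta)\chi(\lambda)$, where

$$
\chi(\lambda)=\lambda-7+\frac9{1+\eta\lambda}-\frac{\kappa\mu}{\lambda+\mu}.
$$

We have $\chi(0)>0$. For $\eta\le1/9$, $\chi$ is positive on $[0,\infty)$, while $\chi(2)<0$ for $\eta=1/2$. So there is a smallest $\eta_c\in(1/9,1/2)$ at which $\chi$ has a positive zero $\lambda_1$. This zero is double, and the third zero $\lambda_3$ lies in $(-\mu,0)$. We take $\eta$ slightly below $\eta_c$, so that $P$ has one negative root and a nonreal pair near $\lambda_1$.

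*The rate model.* Write the rates as $(x,m,z)$ and put $h=8x+\kappa m-9z-1$. On the orthant,

$$
\dot x=-x+[h]_+,\qquad \dot m=\mu(x-m),\qquad \dot z=\max\{-z/\tau,\ (x-z)/\eta\}.
$$

Where $h\le0$, our choice of $\mu$ and $\kappa$ gives $\dot h\le-\mu(h+1)$. This region is therefore forward invariant. Within it the system is a cascade of contracting scalar equations, so the origin is stable and attracts the whole region.

Suppose instead that $h>0$ forever, so that $z>0$ for $t>0$. From $x\le z+\eta\dot z$ and $\dot z\ge-z/\tau$ we get

$$
\frac d{dt}(m-Bz)\le-\mu m+(\mu+B/\tau)z=-\mu(m-Bz).
$$

Since $z$ decays no faster than $e^{-t/\tau}$, eventually $m\le(B+1)z$, and hence $\kappa m\le z$. Then $h>0$ implies $x-z>1/8$. From that time the system is affine and $\dot z>1/(8\eta)$. This is impossible, because $\dot z$ is the sum of a decaying mode and an oscillating mode.

*The voltage model.* Write the voltages as $(v,p,u)$. On the invariant region $p,u\ge0$,

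$$
\dot v=-v+8[v]_++\kappa p-9u-1,\qquad \dot p=\mu([v]_+-p),\qquad \eta\dot u=[v]_+-u.
$$

Call a state in this region an *onset* if $v=0$ and $\dot v\ge0$. We show that a sufficiently large $p$ at least doubles between onsets.

Divide the variables by the value of $p$ at an onset. The input $-1$ becomes $-\beta$ with $\beta$ small, and the initial state becomes $(0,1,u_0)$ with $0\le9u_0\le\kappa-\beta$.

At $\eta=\eta_c$ and $\beta=0$, the linear system for $v>0$ has Laplace transform

$$
\hat v(\lambda)=\frac{\kappa(\lambda+1/\eta)-9u_0(\lambda+\mu)}{P(\lambda)}=\frac{\alpha(\lambda-\lambda_1)+\alpha'}{(\lambda-\lambda_1)^2(\lambda-\lambda_3)}.
$$

Here $\alpha=\kappa-9u_0\ge0$ and $\alpha'\ge\kappa(1/\eta-\mu)>0$. Thus $v$ is a positive combination of convolutions of exponentials. It is positive for $t>0$ and unbounded. Moreover, either $\dot v(0)>0$, or $\dot v(0)=0$ and $\ddot v(0)>0$.

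Fix $T$. Compactness in $u_0$ now gives two facts for $\eta$ near $\eta_c$ and small $\beta$:

- Every onset is followed by $v>0$ on $(0,T]$.
- As long as $v>0$, the norm of the state is at least $\gamma e^{\lambda_1t/2}-O(\beta)$, with $\gamma>0$ independent of $T$. This holds because the initial projection onto the two unstable modes is bounded away from zero.

If $v$ stays positive, the trajectory is unbounded. Otherwise let $p_e$ be the value of $p$ when $v$ first returns to zero. The cone $u\le p/(\eta\mu)$ contains the onsets. It is forward invariant, since $\frac d{dt}\big(u-\frac p{\eta\mu}\big)=(p-u)/\eta$. Hence $p_e$ is comparable to the norm of the state, and it can be made arbitrarily large by increasing $T$.

Restart the clock at this return. While $v\le0$, we have $p=p_ee^{-\mu t}$ and $u\le p_ee^{-t/\eta}/(\eta\mu)$. Therefore

$$
e^tv(t)\ge p_e\Big(\kappa\,\frac{e^{(1-\mu)t}-1}{1-\mu}-\frac{18}\mu\Big)-\beta e^t.
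$$

The next onset thus occurs within a time $T_0$ independent of $T$, with $p\ge p_ee^{-\mu T_0}$. Choose $T$ so that this exceeds $2$, and then fix $\eta$.

By induction, every onset with sufficiently large $p$ has an unbounded trajectory. Onsets with $\dot v>0$ and $u>0$ are crossed transversally, which gives an open set. ∎

### 5. Global stability in one model and an arbitrary flow in the other

The *drive* of an excitatory population is its voltage in (V), or its component of $Jx-Ay+b_E$ in (R). Its *output* is the positive part of its drive.

**Proposition 5.** *Let $\tau\ne1$ and $\xi>0$. Let $F:\mathbb R^k\to\mathbb R^k$ be Lipschitz, with $F(q)\cdot q<0$ for $|q|=1$. Call either one of the two models active and the other quiet. There are a constant $\kappa>0$ and a network with the following properties.*

1. *$D$ has exactly one nonzero entry, which is diagonal if $\tau>1$.*
2. *The quiet model has a globally asymptotically stable fixed point.*
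3. *For each $q_0$ in the unit ball, the active model has a nonempty open set of bounded, nonconvergent trajectories. Along each, the drives of $k$ designated populations stay within $\xi$ of $q(\kappa t)$ for all $t\ge0$, where $q$ is a curve in the ball with $|q(0)-q_0|<\xi$ and $|q'-F(q)|<\xi$.*

*Proof.* The filter identities below hold up to exponentially decaying transients, and exactly on bounded entire solutions. They are produced by cascades of contracting scalar equations, so small changes of the initial state change the transients by uniformly small amounts.

*Step 1: connections of either sign.* Let $f$ be an output. In both models, a direct excitatory synapse adds a multiple of $Kf$ to a drive. In particular, $Kf$ is itself available as an output. In both models, a connection through an inhibitory relay subtracts a multiple of $KK_\tau f$.

Put

$$
\sigma=\max(1,\tau),\qquad N=KK_\sigma,\qquad M=\tau+(1-\tau)K,
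$$

so that $MK_\tau=K$. We can add $Nf$ to a drive with either sign:

- If $\tau>1$, an inhibitory relay gives $-Nf$. An excitatory relay with input weight $1/\tau$ and self-weight $1-1/\tau$ gives $+Nf$.
- If $\tau<1$, a plain excitatory relay gives $+Nf$. An inhibitory relay receiving the positive combination $Mf$ gives $-Nf$.

None of these connections uses $D$.

*Step 2: the flow and a clock.* Append to $F$ the planar field $(1-|y|^2)y+y^\perp$, obtaining a field $\tilde F$ on $\mathbb R^{k+2}$. Let $Z$ be the product of the unit ball and the annulus $1/2\le|y|\le3/2$. After decreasing $\xi$, any curve that starts in $Z$ and satisfies $|q'-\tilde F(q)|<\xi$ stays in $Z$. Its clock angle advances at a rate between $1/2$ and $3/2$.

Let $\operatorname{sat}h=[h]_+-[h-1]_+$. By Cybenko's theorem [9], finite sums

$$
\psi(p)=\sum_j\alpha_j\operatorname{sat}\ell_j(p),\qquad \ell_j\text{ affine},
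$$

are uniformly dense in the continuous maps on any compact set. For small $\kappa$, choose $\psi$ within $\kappa^2$ of $p+(1+\sigma)\kappa\tilde F(p)$ on the unit neighborhood of $Z$.

By Step 1, we can build a *core* of populations with drives $\ell_j(p)$ and $\ell_j(p)-1$, and readout populations with drives $p_i$, where $p=N\psi(p)$. That is,

$$
\sigma\ddot p+(1+\sigma)\dot p=\psi(p)-p=(1+\sigma)\kappa\tilde F(p)+O(\kappa^2). \tag{A6}
$$

Let $\tilde q_0=((1-\xi/2)q_0,1,0)$. Initialize these populations and their relays as if the core outputs had been held at their values at $\tilde q_0$ for all $t<0$. Then (A6) has no transients, $p(0)=\tilde q_0+O(\kappa)$, and $\dot p(0)=0$. On a sufficiently small neighborhood of this state, the transients are absorbed into the $O(\kappa^2)$ term.

Equation (A6) gives $\dot p=O(\kappa)$. The curve

$$
q(\kappa t)=p(t)+\frac\sigma{1+\sigma}\dot p(t)
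$$

then satisfies $q(\kappa t)=p(t)+O(\kappa)$ and $q'=\tilde F(q)+O(\kappa)$. For small $\kappa$ it remains in $Z$, so these estimates hold for all time.

Let $\zeta$ be the output of the first clock readout. In every window of some fixed length, there is an interval of length $1/\kappa$ on which $\zeta\ge1/4$, and another on which $\zeta=0$. Also $\zeta\le2$.

*Step 3: a probe that distinguishes the models.* Add one inhibitory *probe* population.

- If $\tau>1$, it receives $\tau\zeta$ and inhibits itself with weight $\tau-1$. Set $\beta=0$.
- If $\tau<1$, it receives $M\zeta$, together with constant inhibition $\beta=1/8$ from a tonically driven inhibitory population.

This is the only nonzero entry of $D$.

Let $-Y$ be the contribution to a drive of a unit synapse from the probe. Thus $Y$ is the probe's rate in (R), and its rectified voltage filtered by $K$ in (V). Add an excitatory population with drive $w=K\zeta-\beta$. Add another with the same synaptic inputs as the probe. In both models, the drive of the latter is

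$$
h=\begin{cases}\tau w+(1-\tau)Y,&\tau>1,\\ Mw,&\tau<1.\end{cases}
$$

In (V), the probe's voltage is $w$. In (R), $Y=K_\tau[h]_+$. Hence the tests

$$
\Delta_V=Y-K[w]_+,\qquad \Delta_R=MY-K[h]_+
$$

vanish in (V) and in (R), respectively, for every input $\zeta\ge0$.

For small $\kappa$, the tests cannot both vanish on a bounded entire solution whose input $\zeta$ has the pulses and silences of Step 2. If they did, injectivity of $K$ would give

$$
M[w]_+=[h]_+. \tag{A7}
$$

For $\tau>1$, start the clock at the beginning of a silence. There $w=w_0e^{-t}$ with $w_0>0$, and $Kw\ge w_0te^{-t}$. The left side of (A7) is then negative once $t>\tau/(\tau-1)$, which is impossible.

For $\tau<1$, each pulse makes $w$ positive, so the left side of (A7) is always positive. At the end of a silence, however, $h=-\beta+o(1)$ as $\kappa\to0$, so the right side is zero. We now fix $\kappa$.

*Step 4: the brake.* Put $\Psi=\sum_j|\alpha_j|$. Saturation gives $\limsup|p|\le\Psi$ and $\limsup Y\le\sigma\Psi$ on every trajectory of either model. These bounds survive any inhibition applied equally to all core populations.

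A population with drive $\sigma\Psi+1-Y$ is therefore eventually above threshold. Using it and its filtered copy, the test $\Delta$ belonging to the quiet model is eventually an affine combination of outputs. Add two populations with drives $\pm N\Delta$, and let $f$ be the sum of their outputs. Up to transients, $f=|N\Delta|$.

Finally, add an excitatory *brake* with external input $1$. It is inhibited with unit weight by a relay that receives $\Gamma f$, where $\Gamma$ is chosen below. Through another relay, the brake inhibits every core population with a common weight exceeding $\max_j\max_{|p|\le\Psi}|\ell_j(p)|$.

*Step 5: the quiet model.* On every trajectory $f\to0$, so the brake's output tends to $1$. All core outputs are then eventually zero. With these outputs removed, the network is a feedforward cascade of contracting scalar equations. Hence every trajectory converges to the same fixed point. The core is strictly below threshold there, so the same cascade structure gives local stability. This proves claim 2 for every $\Gamma$.

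*Step 6: the active model.* First hold the brake's output at zero. Consider the initial states of Step 2, for all $q_0$. Start the probe and test circuit in a bounded set of positive states. Start the relay from the brake to the core, and in (R) the brake's rate, sufficiently close to zero.

We claim that there are $L,\gamma>0$ such that all these trajectories satisfy

$$
\int_t^{t+L}f\,dt'\ge\gamma\qquad\text{for every }t\ge0. \tag{A8}
$$

Otherwise, there are windows with lengths tending to infinity and integrals tending to zero. Center them at time zero and apply the Arzelà–Ascoli theorem. The limit is a bounded entire solution with the pulses and silences of Step 2, on which $N\Delta=0$ and hence $\Delta=0$. The other test vanishes as well, since this is the active model. This contradicts Step 3.

The relay inhibiting the brake filters $\Gamma f$ with a positive kernel. By (A8), a sufficiently large $\Gamma$ keeps its state above $2$ for $t\ge L+1$. A sufficiently large initial state keeps it above $2$ until then. The brake's drive therefore stays negative, provided in (V) that it starts negative.

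Holding the brake's output at zero has thus changed nothing, and these are trajectories of the full network. They fill an open set, are bounded, and do not converge because the clock keeps turning. The first $k$ coordinates of the curve in Step 2 give claim 3. ∎
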